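\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tight Cell-Probe Lower Bounds for Low-Memory Finite-Sum Optimization and ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced gradient methods and their ADMM variants can run with a few vectors of memory, and pay for this by fetching every sample many times. Existing proofs that the fetches are necessary confine the algorithm to gradient-type oracles, while existing memory lower bounds for regression deny it random access. In this paper, we remove both restrictions. The algorithm may fetch exact samples in any adaptive order and compute anything with them, provided that it keeps only $S$ bits between fetches. We show that solving a ridge regression problem with $d$ samples, $d$ features and condition number $h_f$ to relative error $\epsilon$ takes $\Omega(d\min\{\sqrt{h_f}\log(1/\epsilon),\sqrt{\log(d^2/S)}\})$ fetches. Thus, for every fixed $h_f$ and $\epsilon$, accelerated methods are optimal among all algorithms with $o(d^2)$ bits of memory, although $d$ fetches suffice when the data can be stored. This answers the cell-probe question of Sharan, Sidford and Valiant for least squares. In the same sense, neither the dependence of ADMM on the two condition numbers nor its $O(1/T)$ rate on general convex problems can be improved.
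\end{abstract}

\section{Introduction}

Modern training sets are often much larger than the working memory of the machine that learns from them. The samples stay in read-only storage, and the solver fetches them when needed. Two costs then matter: the number of fetches, and the amount of state kept between them. Early variance reduction methods such as SAG \cite{sag} and SDCA \cite{sdca} lowered the first cost by keeping state for every sample. SVRG \cite{svrg} needs only a few vectors. Zheng and Kwok \cite{zk} carried this advantage over to the alternating direction method of multipliers (ADMM) \cite{boyd}, and Katyusha \cite{katyusha} combines it with acceleration.

However, all these methods slow down on ill-conditioned data. For least squares with $O(d)$ samples in dimension $d$, the best of them fetch each sample about $\sqrt{h_f}\log(1/\epsilon)$ times, where $h_f$ is the condition number and $\epsilon$ the accuracy. A solver with room for $d^2$ numbers fetches each sample once. It is natural to ask whether this gap is really the price of low memory, or only a weakness of the known methods.

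Oracle lower bounds do not decide the question. They assume that a sample is seen only through gradients, proximal steps or matrix-vector products, whereas an actual program can sketch it, hash it or build a preconditioner from it. Streaming lower bounds do not decide it either, as they do not let the algorithm return to a sample of its choice. Sharan, Sidford and Valiant \cite{ssv} therefore posed the problem in the \emph{cell-probe} model, in which $O(d)$ samples sit in read-only memory and only the fetches are charged. They asked for any nontrivial gap there between algorithms with and without a memory constraint.

In this paper, we prove such a gap and determine its size. For every condition number and accuracy, an algorithm with $o(d^2)$ bits needs $\Omega(d\sqrt{h_f}\log(1/\epsilon))$ fetches once $d$ is large. The samples are read exactly, the order of reads is adaptive, and computation is free. The hard instance is simply ridge regression with i.i.d.\ Gaussian features. We obtain corresponding bounds for the linearly constrained problems solved by ADMM, in both the strongly convex and general convex cases. Like the classical oracle bounds, ours are statements about high dimension, and the dimension they need is exponential in $h_f\log^2(1/\epsilon)$ (Section~\ref{sec:space}).

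\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. For $I\subseteq[d]=\{1,\dots,d\}$, $P_I$ is the coordinate projection onto $I$, and $X_I$ consists of the rows of $X$ in $I$. For a $\sigma$-field $\F$, $\Ent(X|\F)$ is the differential entropy of the conditional law of $X$, and $\KL(X|\F)$ is the Kullback--Leibler divergence of this law from the standard Gaussian. Both are random variables. The letter $C$ denotes absolute constants.

\section{Related Work}

Consider the problem
\begin{equation}\label{eq:admm}
\min_{x,y}\; f(x)+g(y)\;:\;Ax+By=c,\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Suppose that $f$ is $L_f$-smooth and $\lambda_f$-strongly convex, and that each $f_i$ is convex and $L_{\max}$-smooth. As in \cite{zk}, let $h_f=L_f/\lambda_f$ and $h_Q=L_{\max}/\lambda_f$, and let $h_A$ be the ratio of the extreme singular values of $A$, when $A$ has full row rank. Without the constraint, Katyusha uses $O((n+\sqrt{nh_Q})\log(1/\epsilon))$ component gradients. With it, the optimized stage length of SVRG-ADMM contains the term $h_A\sqrt{h_f}$ \cite[Proposition~4]{zk}. On general convex problems, SVRG-ADMM converges as $O(1/T)$.

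Matching lower bounds are known in oracle models. They cover component gradients and proximal steps \cite{lanzhou,ws}, matrix-vector products \cite{nemirovsky,bhsw,dem,shamir}, and first-order methods for linear constraints \cite{ox,salim}. None of them applies to an algorithm that reads the data directly.

Memory lower bounds for learning have been studied intensively since the work of Raz \cite{raz}. For a stream of fresh isotropic Gaussian samples, subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples when $\epsilon$ is very small \cite{ssv}. This was recently improved to $\Omega(d\log(1/\epsilon))$ \cite{openai}. Dagan, Kur and Shamir \cite{dks} showed that regression in a single pass needs $\Omega(d^2)$ bits. Memory-query tradeoffs are also known for nonsmooth convex functions given by a subgradient oracle \cite{mssv,mns}.

With random access, a low-memory algorithm is a general branching program. The Borodin--Cook method \cite{bc,abrahamson} gives strong bounds for such programs, but only when the output is longer than the memory. It says nothing once the algorithm can store the model parameter. For decision problems, slightly superlinear bounds have been obtained by cutting the computation into segments and dividing the segments between two parties \cite{brs,bjs,ajtai,bssv}. We use this device as well. In those works, all but an exponentially small fraction of the input is fixed, and the function must remain hard on the rest. This fails for us, because such a small fraction of the samples hardly moves the solution. We instead apply the device to each term of a multilinear expansion of the solution, and then add the terms up.

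\section{Lower Bounds under Random Access}

We make the following assumption on the algorithm.

\begin{assumption}\label{as:alg}
The algorithm has a state in $\{0,1\}^S$, where $S\ge d$, and starts in a fixed state. In each of $T$ steps, it chooses an index $i$ from its state, reads the $i$th row of the data matrix exactly, and computes a new state from the old state and this row. Its output is a function of the final state. All these maps are arbitrary measurable functions. They may depend on the step number, the problem parameters, and an unlimited random string independent of the data.
\end{assumption}

This includes SVRG, SVRG-ADMM, SDCA, conjugate gradients, L-BFGS, greedy or importance sampling, and sketched Newton methods, whenever their state fits in $S$ bits. A full gradient costs $n$ reads. The data are as follows.

\begin{assumption}\label{as:data}
The matrix $G\in\R^{d\times d}$ has i.i.d.\ $N(0,1/d)$ entries, and $b=d^{-1/2}(1,\dots,1)^\top$.
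\end{assumption}

All proofs are in Section~\ref{sec:proofs}.

\subsection{Strongly Convex Problems}

Take $n=d$ samples whose feature vectors $a_i\sim N(0,I)$ are the rows of $\sqrt d\,G$, and let $f_i(x)=\frac12(a_i^\top x-1)^2+\frac\lambda2\|x\|^2$. Then
\begin{equation}\label{eq:ridge}
f(x)=\tfrac12\|Gx-b\|^2+\tfrac\lambda2\|x\|^2,\qquad x_*=(G^\top G+\lambda I)^{-1}G^\top b .
\end{equation}
This is also an ordinary least squares problem with $2d$ samples, half of which are known in advance.

\subsubsection{Convergence Rate}

The following Theorem shows that no low-memory algorithm converges faster than the accelerated rate, up to a constant in the exponent.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds under Assumptions~\ref{as:alg} and~\ref{as:data}. Let $0<\lambda\le1/2$ and
\begin{equation}\label{eq:range}
T/d+\lambda^{-1/2}\le c_0\sqrt{\log(d^2/S)}.
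\end{equation}
Then, with probability at least $0.9$, the output $\hat x$ satisfies
\[
\|\hat x-x_*\|\ge0.9\exp\big(-C_0\sqrt\lambda\,(1+T/d)\big)\|x_*\|.
\]
\end{theorem}

\begin{corollary}\label{cor:ls}
Let $h_f$ and $d^2/S$ exceed an absolute constant, and let $0<\epsilon\le1/2$. Suppose that an algorithm attains $\|\hat x-x_*\|\le\epsilon\|x_*\|$ with probability at least $1/2$ on every problem of the form (\ref{eq:ridge}) with condition number at most $h_f$. Then
\[
T=\Omega\Big(d\min\Big\{\sqrt{h_f}\log\tfrac1\epsilon,\ \sqrt{\log(d^2/S)}\Big\}\Big).
\]
\end{corollary}

\begin{remark}
Chebyshev iteration \cite{gvl} stores $O(1)$ vectors and uses $O(d\sqrt{h_f}\log(1/\epsilon))$ reads, so the first term in the minimum is tight. Moreover, the hard instance has $h_Q\le2d/\lambda$ with high probability. This term is therefore $\Omega(\sqrt{nh_Q}\log(1/\epsilon))$ for $n=d$, which matches Katyusha.
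\end{remark}

\subsubsection{The ADMM Condition Numbers}

Next, let $f$ be known, and let the data be the rows of the constraint matrix $A$. One iteration of linearized ADMM reads each row $O(1)$ times. The following Corollary shows that the product $h_A\sqrt{h_f}$, which ADMM attains by tuning its penalty parameter, is inherent.

\begin{corollary}\label{cor:admm}
Let $h_A\ge2$, $h_f\ge1$ and $0<\epsilon\le1/5$, and let $h_A^2h_f$ and $d^2/S$ exceed an absolute constant. There is a diagonal quadratic $f$ on $\R^{2d}$ with condition number $h_f$ for which the following holds. Suppose that an algorithm solves $\min\{f(x):Ax=b\}$ to relative error $\epsilon$ with probability at least $1/2$, for every $A\in\R^{d\times2d}$ with condition number at most $h_A$. Then
\[
T=\Omega\Big(d\min\Big\{h_A\sqrt{h_f}\log\tfrac1\epsilon,\ \sqrt{\log(d^2/S)}\Big\}\Big).
\]
\end{corollary}

\subsection{General Convex Problems}

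Consider $\min_{\|x\|\le D}\|Gx-b\|$. This is problem (\ref{eq:admm}) with $f=0$, $A=[G;I]$, $B=-I$, $c=0$, and a nonsmooth convex $g$. After $T/d$ passes, ADMM-type methods have error $O(Dd/T)$. This cannot be improved.

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{as:alg} and~\ref{as:data}, let $1+T/d\le c_0\sqrt{\log(d^2/S)}$. There is a radius $D$, depending only on $T$ and $d$, such that any algorithm with output $\|\hat x\|\le D$ has, with probability at least $0.9$,
\[
\|G\hat x-b\|-\min_{\|x\|\le D}\|Gx-b\|\ \ge\ \frac{D}{C_0(1+T/d)} .
\]
\end{theorem}

\subsection{Comparison with Existing Lower Bounds}

Table~\ref{tab} summarizes the closest results. Each earlier bound restricts either what the algorithm learns from an access or the order of the accesses. Ours restricts only the memory. On the other hand, the oracle bounds hold for a wider range of parameters.

\begin{table}[ht]
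\caption{Lower bounds for finite sums and regression.}\label{tab}
\centering
\begin{tabular}{lllll}\hline
 & an access returns & order & memory (bits) & lower bound\\\hline
\cite{ws} & gradient or proximal step & adaptive & any & $n+\sqrt{nh_Q}\log(1/\epsilon)$ calls\\
\cite{dem,shamir} & matrix-vector product & adaptive & any & $\sqrt{h_f}\log(1/\epsilon)$ products\\
\cite{dks} & the sample & one pass & $o(d^2)$ & one pass is not enough\\
\cite{ssv} & the sample & fresh samples & $d^2/4$ & $d\log\log(1/\epsilon)$ samples\\
\cite{openai} & the sample & fresh samples & $O(d^2)$ & $d\log(1/\epsilon)$ samples\\\hline
this paper & the sample & adaptive & $o(d^2)$ & $d\sqrt{h_f}\log(1/\epsilon)$ reads ($h_f,\epsilon$ fixed)\\\hline
\end{tabular}
\end{table}

\subsection{Space Requirement}\label{sec:space}

Corollary~\ref{cor:ls} can be read as a space bound. To beat the accelerated rate by a large constant factor, an algorithm needs $S\ge d^2\exp(-O(h_f\log^2(1/\epsilon)))$ bits. For fixed $h_f$ and $\epsilon$, this is a constant number of bits per entry of the data matrix.

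Two limitations should be noted. First, for $S=d^{2-\Omega(1)}$ the bound is tight only up to $O(\sqrt{\log d})$ passes, and we do not prove a polynomial separation. A ceiling of this kind is common to the known bounds for general branching programs with short outputs. For example, the bound of \cite{bssv} for Boolean inputs of length $N$ is $\Omega(N\sqrt{\log(N/S)/\log\log(N/S)})$. Second, as in the question of \cite{ssv}, the unit of cost is a whole row. Algorithms that are charged for individual entries are not covered.

\section{Proofs}\label{sec:proofs}

The solution $x_*$ is a series in Chebyshev polynomials of $G$. We show that the output is almost orthogonal to the terms of degree much larger than $T/d$. Write
\[
G=(U+V)/\sqrt2,\qquad M=UV^\top,
\]
where $U,V$ are independent and distributed as $G$. We reveal $V$ for free, so that the algorithm in effect reads rows of $U$. Up to scaling, the $j$th term of the series is an average of the vectors $V^\top M^jb$, and $M^jb$ is a sum over paths of $j$ rows. The paths that the algorithm reads quickly have small total weight. Along the other paths, we pass unpredictability from each step to the next, in the spirit of pointer chasing \cite{nw}.

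By fixing the random string, we may take the algorithm to be deterministic. Throughout, $L\ge24$ is an integer, and
\begin{equation}\label{eq:standing}
\delta=2^{-C_1L^2},\qquad d\le S\le2^{-C_2L^2}d^2,
\end{equation}
where $C_1$ is a large constant and $C_2$ is much larger. In particular, $d\ge2^{C_2L^2}$. Constants written as $C$ or $O(\cdot)$ do not depend on $C_1,C_2$. An event is \emph{negligible} if its probability is $O(e^{-\sqrt d})$. We use standard Gaussian concentration and net bounds \cite{vershynin}. For instance, $\|U\|,\|V\|,\|G\|\le3$ outside a negligible event. The matrix products below are bounded by $(2+\|U\|+\|V\|)^{O(L^2)}$. Negligible events thus contribute at most $1/d$ to their $L^2$ norms, and we absorb this without comment.

\subsection{Products of Gaussian Matrices}

\begin{lemma}\label{lem:rm}
Let $1\le p\le3L^2$ and $N=MD_{p-1}M\cdots D_1M$, where the $D_l$ are coordinate projections.
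\begin{enumerate}
\item[(a)] For fixed $D_l$ and fixed unit vectors $v,w$, we have $\|v^\top Nw\|_{L^2}\le C^p/\sqrt d$.
\item[(b)] Fix the $D_l$ and $\alpha\in[\delta,1/2]$. Outside a negligible event, every submatrix of $N$ with at most $\alpha d$ rows and columns has norm at most $C^p\sqrt{\alpha\log(1/\alpha)}$.
\item[(c)] Outside a negligible event, $(\sum_iN_{ii}^2)^{1/2}\le C^p$ simultaneously for all choices of the $D_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts pairs the leftmost $U$ with one of its $p-1$ other copies, none of which is transposed. Pairing the two displayed copies in $v^\top UYUw'$ gives $d^{-1}v^\top Y^\top w'$. Hence, given $V$, the mean of $v^\top Nw$ is at most $(C\|V\|)^p/d$ in absolute value. By the Poincar\'e inequality, its variance is at most $(C\|V\|)^{2p}/d$. This proves (a).

Now fix $V$ with $\|V\|\le3$, and replace $U$ by its nearest point, in Frobenius norm, in the convex set $\{\|U\|\le3\}$. This changes $N$ only on a negligible event, and makes it a $C^p$-Lipschitz function of $U$ in Frobenius norm. The means of $|v^\top Nw|$ and $(\sum_iN_{ii}^2)^{1/2}$ are at most $C^p/\sqrt d$ and $C^p$. Each exceeds its mean by $C^pt$ with probability at most $e^{-dt^2/2}$. For (b), take a union bound over supports and $1/4$-nets, which give $e^{O(d\alpha\log(1/\alpha))}$ pairs $(v,w)$. For (c), take $t=2\sqrt p$ and a union bound over at most $2^{dp}$ choices.
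\end{proof}

\subsection{Unread Rows Are Unpredictable}

For a random vector $y$ and a $\sigma$-field $\F$, define
\[
\pred(y|\F)=\sup\Big\|\max_{l\le e^{\delta d}}|w_l^\top y|\Big\|_{L^2},
\]
where the supremum is over lists of $\F$-measurable vectors with $\|w_l\|\le1$. This is a seminorm in $y$, is at most $\|y\|_{L^2}$, and increases with $\F$. If $X$ is $\F$-measurable and $\|X\|\le t$, then $\pred(Xy|\F)\le t\pred(y|\F)$.

We need one fact about entropy. Let $X\in\R^k$ have $\KL(X)\le k\varepsilon$, and put $m=\E\|X\|^2/k$. Since Gaussians maximize entropy, $m-1-\log m\le2\varepsilon$, and so
\begin{equation}\label{eq:moment}
|m-1|\le2\sqrt\varepsilon+4\varepsilon .
\end{equation}
The next Lemma is a linear analogue of bit-fixing \cite{unruh}.

\begin{lemma}\label{lem:row}
Let $a\in\R^d$ be random, $q\ge1$ an integer, and $\varepsilon=\KL(a)/q<\infty$. There is an orthogonal projection $\Phi$ of rank at most $q$ such that, for all $x\in\R^d$ and an independent $\xi\sim N(0,1)$,
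\[
\Ent(a^\top x+\xi)\ge\tfrac12\log\big(2\pi e(1+\|x\|^2)\big)-\tfrac12\|\Phi x\|^2-\sqrt\varepsilon-3\varepsilon .
\]
\end{lemma}

\begin{proof}
Start with $\Phi=0$. While some unit vector $v$ with $\Phi v=0$ has $\E\KL(a^\top v|\Phi a)>\varepsilon$, add $vv^\top$ to $\Phi$. By the chain rule, this stops within $q$ steps. (By lower semicontinuity, $v$ can be taken from a countable dense set, so the construction is measurable in the law of $a$.)

Put $x'=x-\Phi x$ and $\zeta=(a^\top x'+\xi)/\sqrt{1+\|x'\|^2}$. Data processing gives $\KL(\zeta)\le\E\KL(\zeta|\Phi a)\le\varepsilon$. By (\ref{eq:moment}),
\[
\E\Ent(\zeta|\Phi a)=\tfrac12\log2\pi+\tfrac12\E\zeta^2-\E\KL(\zeta|\Phi a)\ge\tfrac12\log(2\pi e)-\sqrt\varepsilon-3\varepsilon .
\]
Conditioning on $\Phi a$ fixes $a^\top\Phi x$, so $\Ent(a^\top x+\xi)\ge\E\Ent(\zeta|\Phi a)+\frac12\log(1+\|x'\|^2)$. Finally, $\log(1+\|x'\|^2)\ge\log(1+\|x\|^2)-\|\Phi x\|^2$.
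\end{proof}

The following Lemma handles adaptivity. Suppose that a little is known about a matrix $Y$, and an unpredictable vector $z$ is then revealed. However one chooses rows of $Y$ to read, $Yz$ stays unpredictable on the remaining rows.

\begin{lemma}\label{lem:fresh}
Let $\HH$ be a $\sigma$-field. Let $Y$ be a random $n\times d$ matrix, where $n\le d$ is $\HH$-measurable, such that
\[
\E\KL(Y|\HH)\le\delta^4d^2,\qquad\E(\|Y\|^2/d-9)_+\le\delta .
\]
Let $Z$ be conditionally independent of $Y$ given $\HH$, and let $z$ be determined by $(\HH,Z)$, with $\|z\|\le1$. A procedure that knows $(\HH,Z)$ reads rows of $Y$ adaptively and then stops, leaving a set $I$ of rows unread. Then
\[
\pred\big(d^{-1/2}P_IYz\,\big|\,\HH,Z,I,Y_{I^c}\big)\le C\big(\pred(z|\HH,Y)+\sqrt\delta\big).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\pred(z|\HH,Y)$, $q=\lfloor\delta d/4\rfloor$ and $s^2=1+\|z\|^2$. After it stops, let the procedure read the remaining rows in increasing order, and call the full order $i_1,\dots,i_n$. Let $v=Yz+\xi$, with an independent $\xi\sim N(0,I_n)$. Let $\F_t$ be generated by $\HH$, $Z$ and the pairs $(Y_i,\xi_i)$ for $i=i_1,\dots,i_{t-1}$. Since $\sum_tv_{i_t}^2=\|v\|^2$ for every order,
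\begin{equation}\label{eq:Delta}
\Delta:=\E\sum_t\KL(v_{i_t}/s\,|\F_t)
=\E\frac{\|Yz\|^2-n\|z\|^2}{2s^2}+\E\sum_t\Big(\tfrac12\log(2\pi es^2)-\Ent(v_{i_t}|\F_t)\Big).
\end{equation}
We show that both terms on the right are at most $Cd(\gamma^2+\delta)$.

\emph{First term.} Let $\Sigma=\E[Y^\top Y|\HH]$ and $H=\KL(Y|\HH)$, and let $\Phi_0$ project onto the top $q$ eigenvectors of $\Sigma$. Apply (\ref{eq:moment}) to the $nq$ coordinates of $Y$ along these eigenvectors. It shows that the mean of the top $q$ eigenvalues, and hence every other eigenvalue, is at most $n+2\sqrt{nH/q}+4H/q$. By conditional independence,
\[
\E\big[\|Yz\|^2-n\|z\|^2\,\big|\,\HH,Z\big]=z^\top(\Sigma-nI)z\le2\sqrt{dH/q}+4H/q+\|\Sigma\|\,\|\Phi_0z\|^2 .
\]
A $1/2$-net of the unit sphere in the range of $\Phi_0$ has at most $5^q$ points, so $\E\|\Phi_0z\|^2\le4\gamma^2$. Also, $\E(\|\Sigma\|-9d)_+\le\delta d$. The claimed bound follows.

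\emph{Second term.} Split the rows in advance into at most $C/\delta$ groups of size at most $\delta d/2$. Let $F_t$ be the set of rows in the group of $i_t$ that are unread before step $t$. Adding all rows outside $F_t$ to $\F_t$ can only decrease $\E\Ent(v_{i_t}|\F_t)$.

For a fixed pair $(i,F)$, the event $\{i_t=i,F_t=F\}$ is determined by $(\HH,Z,Y_{F^c})$. On this event, and under the enlarged conditioning, $Y_i$ therefore has its conditional law given $(\HH,Y_{F^c})$, which does not involve $Z$. Let $\Phi_{i,F}$ and $\varepsilon_{i,F}$ be given by Lemma~\ref{lem:row} for this law. The second term of (\ref{eq:Delta}) is then at most
\[
\E\sum_t\Big(\tfrac12\|\Phi_{i_t,F_t}z\|^2+\sqrt{\varepsilon_{i_t,F_t}}+3\varepsilon_{i_t,F_t}\Big).
\]
There are at most $d2^{\delta d/2}$ pairs $(i,F)$, and each $\Phi_{i,F}$ is determined by $(\HH,Y)$. Their nets have at most $d2^{\delta d/2}5^q\le e^{\delta d}$ points in total. Hence $\E\max_{i,F}\|\Phi_{i,F}z\|^2\le4\gamma^2$.

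Next, fix a group $g$. Given $(\HH,Z,Y_{g^c})$, its rows are read in an adaptive order, and the chain rule along this order gives
\[
\E\sum_{t:\,i_t\in g}q\,\varepsilon_{i_t,F_t}=\E\KL(Y_g|\HH,Y_{g^c})\le\delta^4d^2 .
\]
Summing over the groups, $\E\sum_t\varepsilon_{i_t,F_t}\le C\delta^2d$. By Cauchy--Schwarz, $\E\sum_t\sqrt{\varepsilon_{i_t,F_t}}\le C\delta d$. Thus $\Delta\le Cd(\gamma^2+\delta)$.

\emph{Conclusion.} Let $\F$ be generated by $(\HH,Z,I,Y_{I^c})$. The summands defining $\Delta$ are nonnegative. Keeping those after the stopping time, and using the chain rule and convexity, we get $\E\KL(v_I/s|\F)\le\Delta$. For an $\F$-measurable list $(w_l)$ and an independent standard Gaussian vector $\zeta$, we have $\E[\exp(\max_l(w_l^\top P_I\zeta)^2/4)|\F]\le\sqrt2e^{\delta d}$. The Donsker--Varadhan inequality and $s^2\le2$ now give
\[
\E\max_l(w_l^\top P_Iv)^2\le8(\Delta+\delta d+1).
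\]
By Jensen's inequality over $\xi$, the same bound holds with $Yz$ in place of $v$.
\end{proof}

\subsection{Following a Path of Rows}

By Lemma~\ref{lem:rm}(b), there is an absolute constant $\theta\in(0,1/4)$ such that, outside a negligible event,
\begin{equation}\label{eq:rip}
\|P_IMP_{I'}\|\le144^{-2}\quad\text{whenever }|I|,|I'|\le2\theta d .
\end{equation}
Cut the computation into $K=\max\{1,\lceil T/\lfloor\theta d\rfloor\rceil\}$ \emph{epochs} of at most $\theta d$ reads, and assume $4K\le L$. Cut each epoch into at most $1/\delta$ \emph{segments} of at most $\delta d$ reads.

The \emph{transcript} $\Pi_\tau$ lists the indices read in the first $\tau$ epochs and the states at the ends of their segments. By (\ref{eq:standing}), the logarithm of the number of its values is at most
\begin{equation}\label{eq:count}
K(S/\delta+d\log d)\le\delta^4d^2 .
\end{equation}
Given $V$, the event that $\Pi_\tau$ takes a specified value is an intersection of events, one for each segment. Each of them involves only the rows of $U$ listed for that segment.

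Let $J_0=[d]$. For $\tau\ge1$, let $J_\tau$ be the set of rows that are not read in epoch $\tau$ and were read at most $K$ times before it. This set is determined by $\Pi_\tau$, and $|J_\tau^c|\le2\theta d$.

A \emph{schedule} of length $j\le L$ marks some of the positions $1,\dots,j$ and gives each marked position a time in $\{0,\dots,K\}$. Position $1$ is marked and has time $0$. From one marked position to the next, the time increases by $0$ or $1$. Put $D_l=P_{J_\tau}$ if $l$ is marked with time $\tau$, and $D_l=I$ otherwise. We first study products in which different positions use different rows.

\begin{lemma}\label{lem:layer}
Fix a schedule and disjoint sets $R_1,\dots,R_j\subseteq[d]$. Let $u_0=b$ and $u_l=P_{R_l}D_lMu_{l-1}$. If $l\ge1$ and $\tau$ is the time of the last marked position up to $l$, then
\[
\pred(u_l|\Pi_\tau,V)\le2^{O(L^2)}\delta^{1/3}.
\]
\end{lemma}

\begin{proof}
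For a marked position $l$ with time $\tau$, let
\[
\gamma_l=\sup_I\ \pred(P_Iu_l\,|\,\Pi_\tau,V,U_{I^c}),
\]
where $I$ ranges over the subsets of $R_l\cap J_\tau$ that are determined by $\Pi_\tau$. At position $1$, the vector $P_Iu_1=P_IUV^\top b$ is conditionally Gaussian, so $\gamma_1\le C\sqrt\delta$. We claim that consecutive marked positions $l<l'$ satisfy
\begin{equation}\label{eq:step}
\gamma_{l'}\le2^{O(L)}(\gamma_l+\delta^{1/3}).
\end{equation}
This gives the Lemma at marked positions. It also gives it at unmarked ones, since for $a>l$ the matrix $P_{R_a}M$ depends only on $V$ and on rows of $U$ outside $R_l$.

Let $\tau,\tau'$ be the times of $l,l'$, and let $I'\subseteq R_{l'}\cap J_{\tau'}$ be determined by $\Pi_{\tau'}$. Then
\[
P_{I'}u_{l'}=P_{I'}Nu_l,\qquad N=UN_0,\qquad N_0=V^\top(P_{R_{l'-1}}M)\cdots(P_{R_{l+1}}M).
\]
Let $\sigma(i)$ be the set of segments in the first $\tau$ epochs that read row $i$. Call $i$ \emph{light} if $|\sigma(i)|\le K$. All rows in $I'$ and in the support of $u_l$ are light.

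\emph{Step 1: separating the two positions.} Give the segments independent uniform signs $\chi$. Let $W^\pm$ be the diagonal matrix whose $i$th entry is $2^{|\sigma(i)|}$ if $i$ is light and $\chi=\pm1$ on all of $\sigma(i)$, and is $0$ otherwise. For light $i,i'$, the mean of $W^-_{i'i'}W^+_{ii}$ over $\chi$ is the indicator that $\sigma(i)\cap\sigma(i')=\emptyset$. By inclusion-exclusion,
\begin{equation}\label{eq:split}
P_{I'}Nu_l=\E_\chi\big[P_{I'}W^-NW^+u_l\big]-P_{I'}\sum_{\Gamma\neq\emptyset}(-1)^{|\Gamma|}P^\Gamma NP^\Gamma u_l,
\end{equation}
where $\Gamma$ ranges over sets of segments and $P^\Gamma$ projects onto the light rows with $\sigma(i)\supseteq\Gamma$.

Each $P^\Gamma$ has rank at most $\delta d$, and each row occurs in at most $2^K$ of them. By Cauchy--Schwarz, the matrix $\sum_\Gamma(-1)^{|\Gamma|}P^\Gamma NP^\Gamma$ has norm at most $2^K\max_\Gamma\|P^\Gamma NP^\Gamma\|$. The projections inside $N$ are fixed, so Lemma~\ref{lem:rm}(b) applies. The last term of (\ref{eq:split}) thus has $L^2$ norm at most $2^{O(L)}\delta^{1/3}$. It remains to treat the first term for each fixed $\chi$.

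\emph{Step 2: conditional independence.} Let $I^+$ be the set of $i\in R_l\cap J_\tau$ with $W^+_{ii}\ne0$, and $I^-$ the set of $i\in R_{l'}$ with $W^-_{ii}\ne0$. These sets are disjoint and determined by $\Pi_\tau$. Let $\HH$ be generated by $\Pi_\tau$, $V$ and the rows of $U$ outside $I^+\cup I^-$. Put
\[
Y=\sqrt d\,U_{I^-},\qquad Z=U_{I^+},\qquad z=N_0W^+u_l .
\]
No segment of the first $\tau$ epochs reads both $I^+$ and $I^-$. Given $\HH$, the law of $(Y,Z)$ is therefore a Gaussian restricted to a product set, and $Y,Z$ are independent.

Let $\mu$ be the Gaussian measure of this product set. Then $\KL(Y|\HH)\le\log(1/\mu)$. Each value of $\Pi_\tau$ contributes at most $1$ to $\E[1/\mu]$. Hence (\ref{eq:count}) and Jensen's inequality give $\E\KL(Y|\HH)\le\delta^4d^2$. The other moment condition of Lemma~\ref{lem:fresh} holds because $\|Y\|\le\sqrt d\|U\|$.

Given $\Pi_\tau$ and $V$, the vector $z$ uses only rows in $R_1,\dots,R_{l'-1}$, so it is determined by $(\HH,Z)$. Write $W^+u_l=\sum_{a=0}^K2^aP_{I_a}u_l$, where $I_a=\{i\in I^+:|\sigma(i)|=a\}$. For each $a$, the pair $(\HH,Y)$ is determined by $(\Pi_\tau,V,U_{I_a^c})$. Since $N_0$ is $\HH$-measurable, the definition of $\gamma_l$ yields
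\[
\pred(z|\HH,Y)\le2^{O(L)}(\gamma_l+\delta).
\]

\emph{Step 3: the next epoch.} Consider the following procedure, which knows $(\HH,Z)$ and thus every row outside $I^-$. If $\tau'=\tau+1$, it runs epoch $\tau'$ of the algorithm from the last state in $\Pi_\tau$ (the initial state if $\tau=0$), reading rows of $Y$ as required. By the definition of $J_{\tau'}$, none of these rows is in $I'$. In both cases it now knows $\Pi_{\tau'}$ and $I'$. It reads the rest of $I^-\setminus I'$ and stops, leaving $I=I^-\cap I'$ unread. At this point it knows $(\Pi_{\tau'},V,U_{(I')^c})$.

Outside a negligible event, $\|z\|\le2^K9^L$. Replace $z$ by $0$ when this fails, rescale it, and apply Lemma~\ref{lem:fresh}. Since $P_{I'}W^-NW^+u_l=W^-P_IUz$ and $\|W^-\|\le2^K$, we obtain
\[
\pred\big(P_{I'}W^-NW^+u_l\,\big|\,\Pi_{\tau'},V,U_{(I')^c}\big)\le2^{O(L)}(\gamma_l+\sqrt\delta).
\]
Averaging over $\chi$ in (\ref{eq:split}) proves (\ref{eq:step}).
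\end{proof}

We now remove the sets $R_l$ by color-coding \cite{ayz}.

\begin{lemma}\label{lem:unlayer}
Fix a schedule whose last time is $K$. Let $\psi$ be determined by $(\Pi_K,V)$, with $\|\psi\|\le1$. Then
\[
\|\psi^\top D_jM\cdots D_1Mb\|_{L^2}\le2^{O(L^2)}\delta^{1/3}.
\]
\end{lemma}

\begin{proof}
Assign each row independently and uniformly to one of $R_1,\dots,R_j$, and put $\bar u_l=j^l\E_Ru_l$. Expand $D_lM\cdots D_1Mb$ as a sum over the row indices $(i_1,\dots,i_l)$ of its $l$ factors $M$. Then $\bar u_l$ is the part of this sum in which the indices are distinct. The vector $D_lM\bar u_{l-1}$ also contains the terms in which $i_l=i_a$ for exactly one $a<l$. Hence
\[
D_lM\bar u_{l-1}-\bar u_l=j^{l-1}D_l\sum_{a=1}^{l-1}\E_R\big[\diag(N_{a,l})u_a\big],
\]
where $N_{a,l}=M(P_{R_{l-1}}D_{l-1}M)\cdots(P_{R_{a+1}}D_{a+1}M)$ and $\diag$ keeps the diagonal of a matrix.

By Lemma~\ref{lem:rm}(c), which allows data-dependent projections, $\|\diag(N_{a,l})u_a\|\le C^L\|u_a\|_\infty$. Lemma~\ref{lem:layer}, with the list of coordinate vectors, bounds $\|u_a\|_\infty$ in $L^2$ by $2^{O(L^2)}\delta^{1/3}$. Telescoping over $l$ gives
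\[
\|D_jM\cdots D_1Mb-\bar u_j\|_{L^2}\le2^{O(L^2)}\delta^{1/3}.
\]
By Lemma~\ref{lem:layer} again, $\|\psi^\top\bar u_j\|_{L^2}$ obeys a bound of the same form.
\end{proof}

\begin{prop}\label{prop:power}
If $4K\le j\le L$ and $\psi$ is as in Lemma~\ref{lem:unlayer}, then $\|\psi^\top M^jb\|_{L^2}\le2\cdot8^{-j}$.
\end{prop}

\begin{proof}
Put $Q_\tau=I-P_{J_\tau}$. Expand $M^jb$ from the right, using a counter $\tau$ that starts at $0$. At each position $l=2,\dots,j$ with $\tau<K$, insert $I=P_{J_{\tau+1}}+Q_{\tau+1}$ to the left of the $l$th factor $M$. In the term containing $P_{J_{\tau+1}}$, increase $\tau$ by one.

Consider a term that ends with $\tau<K$. At most $K-1$ of the positions $2,\dots,j$ do not carry a $Q$. Thus at least $j-2K\ge j/2$ factors $M$ lie between two $Q$'s. By (\ref{eq:rip}) and $\|M\|\le9$, all such terms together have norm at most $2^j9^j144^{-j}=8^{-j}$.

In the terms that end with $\tau=K$, replace every $Q_\tau$ by $I-P_{J_\tau}$. This gives at most $3^j$ signed products, each belonging to a fixed schedule with last time $K$. By Lemma~\ref{lem:unlayer}, they contribute $2^{O(L^2)}\delta^{1/3}$, which is at most $\frac128^{-L}$ when $C_1$ is large.
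\end{proof}

\subsection{Chebyshev Polynomials}

Let $G_m=G$ for odd $m$ and $G_m=G^\top$ for even $m$. Define
\[
q_{-1}=0,\qquad q_0=b,\qquad q_{m+1}=G_mq_m-q_{m-1},\qquad p_j=q_{2j+1}.
\]
The connection between this recurrence and non-backtracking paths is classical (see, e.g., \cite{fs}). We prove the form that we need.

\begin{prop}\label{prop:cheb}
(a) With probability at least $0.99$, we have $|q_m^\top q_{m'}-1_{\{m=m'\}}|\le d^{-1/4}$ for all $0\le m,m'\le2L^2+1$ of equal parity.

(b) Let $\varphi=\hat x/\|\hat x\|$, or $\varphi=0$ if $\hat x=0$. Then $\|\varphi^\top p_j\|_{L^2}\le10\cdot4^{-j}$ for $4K\le j\le L$.
\end{prop}

\begin{proof}
The matrix $G'=(U-V)/\sqrt2$ is independent of $G$. Put
\[
X_{2j}=2^jM^jb,\qquad X_{2j+1}=2^{j+1/2}V^\top M^jb,\qquad t_m=\E[X_m|G].
\]
Then $X_{m+1}=(G+G')X_m$ for odd $m$, and $X_{m+1}=(G-G')^\top X_m$ for even $m$. Integrate the leftmost $G'$ by parts. There are three kinds of pairings.
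\begin{itemize}
\item The adjacent factor gives $-t_{m-1}$.
\item A farther factor with the opposite transposition gives a matrix product times $\pm d^{-1}\tr(2M)^p$, for some $p\ge1$.
\item A factor with the same transposition gives a matrix product times $1/d$.
\end{itemize}
By Lemma~\ref{lem:rm}(a), the last two kinds total at most $C^m/\sqrt d$ in $L^2$. So $t_m$ satisfies the recurrence of $q_m$ up to this error, and
\begin{equation}\label{eq:wick}
\|q_m-t_m\|_{L^2}\le C^m/\sqrt d\qquad(m\le6L^2).
\end{equation}
As $\varphi$ is a function of $G$, we have $\|\varphi^\top t_{2j+1}\|_{L^2}\le2^{j+1/2}\|(V\varphi)^\top M^jb\|_{L^2}$. Part (b) follows from Proposition~\ref{prop:power} and $\|V\|\le3$.

For (a), let $\mathcal G=\left[\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right]$. Then $q_m$ is the nonzero block of $\mathcal U_m(\mathcal G/2)[b;0]$, where $\mathcal U_m$ is the Chebyshev polynomial of the second kind. The product formula for these polynomials gives
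\[
q_m^\top q_{m'}=\sum_{l=0}^{\min\{m,m'\}}b^\top q_{|m-m'|+2l}.
\]
Here $b^\top q_0=1$. For $p\ge1$, (\ref{eq:wick}) and Lemma~\ref{lem:rm}(a) give $\|b^\top q_{2p}\|_{L^2}\le C^p/\sqrt d$. Since $d\ge2^{C_2L^2}$, Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\beta\in[1/2,1)$ by $\lambda=(1-\beta)^2/\beta$. Then $\beta\ge e^{-\sqrt\lambda}$ and $1/(1-\beta)\le\sqrt{2/\lambda}$. Put
\[
k=4K+20,\qquad L=k+\lceil3/(1-\beta)\rceil .
\]
As $L=O(T/d+\lambda^{-1/2})$, condition (\ref{eq:range}) implies (\ref{eq:standing}) when $c_0$ is small. We work on the event of Proposition~\ref{prop:cheb}(a).

Let $\omega_j=\beta(-\beta)^j$ and $\tilde x=\sum_{j<L^2}\omega_jp_j$. The recurrence gives $G^\top Gp_j=p_{j+1}+2p_j+p_{j-1}$, with $p_{-1}=0$ and $p_0=G^\top b$. Since $2+\lambda=\beta+1/\beta$,
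\[
(G^\top G+\lambda I)\tilde x-G^\top b=\omega_{L^2-1}p_{L^2}-\omega_{L^2}p_{L^2-1}.
\]
Using $L^2-k\ge3L/(1-\beta)$ and $1/\lambda\le L^2/9$, we obtain
\begin{equation}\label{eq:trunc}
\|x_*-\tilde x\|\le3\beta^{L^2}/\lambda\le\beta^ke^{-L}.
\end{equation}
Let $\nu^2=\sum_{j\ge0}\omega_j^2=\beta^2/(1-\beta^2)\ge1/3$, and take the test vector $y=\sum_{j=k}^L\omega_jp_j$. Near-orthonormality, (\ref{eq:trunc}) and $\beta^{2(L-k)}\le e^{-6}$ give
\[
0.99\nu\le\|x_*\|\le1.01\nu,\qquad\|y\|\le1.01\beta^k\nu,\qquad x_*^\top y\ge0.98\beta^{2k}\nu^2 .
\]
By Proposition~\ref{prop:cheb}(b) and Markov's inequality, outside an event of probability $0.05$,
\[
|\varphi^\top y|\le300\beta^k4^{-k}\le10^{-3}\beta^{2k}\nu .
\]
If $\|\hat x\|>2\|x_*\|$, the conclusion is immediate. Otherwise,
\[
\|\hat x-x_*\|\ge\frac{x_*^\top y-2\|x_*\|\,|\varphi^\top y|}{\|y\|}\ge0.9\beta^k\|x_*\|.
\]
Finally, $\beta^k\ge e^{-k\sqrt\lambda}$ and $k\le C_0(1+T/d)$.
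\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $Q$ be the minimum in the statement, and set $\lambda^{-1/2}=\min\{\sqrt{h_f}/4,\,c_0Q/2\}$. When $\|G\|\le3$, the condition number is at most $10/\lambda\le h_f$. Suppose that $T\le c'Qd$ for a small constant $c'\le c_0/2$. By hypothesis, we may assume $Q\ge1/c'$ and $\lambda\le1/2$. Then (\ref{eq:range}) holds, and
\[
C_0\sqrt\lambda(1+T/d)\le2C_0c'\max\{4\log(1/\epsilon),\,2/c_0\}\le\tfrac12\log(1/\epsilon).
\]
By Theorem~\ref{thm:main}, the relative error is at least $0.9\sqrt\epsilon>\epsilon$ with probability at least $0.9$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:admm}]
Choose $\lambda$ as in the last proof, with $h_A^2h_f$ in place of $h_f$ and $\sqrt5\epsilon$ in place of $\epsilon$. Put $\alpha^2=\lambda h_f\ge16/h_A^2$, and consider
\[
\min_{x,r}\ \tfrac12\|x\|^2+\tfrac{h_f}2\|r\|^2\;:\;Gx+\alpha r=b .
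\]
The matrix $A=[G,\alpha I]$ has squared condition number at most $1+9/\alpha^2\le h_A^2$. Reading a row of $A$ is the same as reading a row of $G$. Eliminating $r$ shows that the optimal $x$ is $x_*$ in (\ref{eq:ridge}).

The normal equations give $\|b-Gx_*\|^2\le1-p_0^\top x_*$. On the event used in the proof of Theorem~\ref{thm:main}, this is at most $1.1(1-\beta)$, by (\ref{eq:trunc}). Hence
\[
\|r_*\|^2\le1.1(1-\beta)/\lambda\le3.3\nu^2\le4\|x_*\|^2 .
\]
Relative error $\epsilon$ in $(x,r)$ therefore implies relative error $\sqrt5\epsilon\le1/2$ in $x$. The last proof applies, and $\log(1/(\sqrt5\epsilon))\ge\frac12\log(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Put $L=4K+21$ and $D=2\sqrt L$, so that (\ref{eq:standing}) holds. Let $y_m=\sum_{j<m}(-1)^jq_{2j}$. By the recurrence,
\[
G^\top y_L=(-1)^{L-1}p_{L-1},\qquad b-Gx'=\frac{y_{4L}}{4L}\quad\text{for }x'=\sum_{j<4L}(-1)^j\Big(1-\frac{j+1}{4L}\Big)p_j .
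\]
On the event of Proposition~\ref{prop:cheb}(a), we have $\|x'\|\le D$ and $\|b-Gx'\|\le0.51/\sqrt L$. By Proposition~\ref{prop:cheb}(b), $|p_{L-1}^\top\hat x|\le200D4^{1-L}\le10^{-3}$ outside an event of probability $0.05$. Then
\[
\|b-G\hat x\|\ge\frac{y_L^\top b-|p_{L-1}^\top\hat x|}{\|y_L\|}\ge\frac{0.98}{\sqrt L}.
\]
The optimality gap is thus at least $0.47/\sqrt L\ge D/(5L)$, and $L=O(1+T/d)$.
\end{proof}

\section{Conclusion}

This paper showed that, in high dimension, the repeated passes of accelerated gradient, variance reduction and ADMM methods are forced by their small memory. Adaptive access to the exact samples and unlimited computation save at most a constant factor, unless the memory is quadratic in the dimension. It remains open whether the same bounds hold beyond $O(\sqrt{\log d})$ passes, and whether they hold when the algorithm is charged for individual matrix entries.

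\end{document}
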